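# The Exact Trade-off between Individual and Total Welfare Guarantees in the Autobidding World with Machine-learned Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad platform that predicts advertisers' values to within a factor $\beta$ can use the predictions as reserve prices in VCG auctions. With autobidders, this is known to secure a $1/(2-\beta)$ fraction of the optimal total welfare. Deng, Golrezaei, Jaillet, Liang and Mirrokni showed that it also protects individuals: a bidder with bid multiplier $\alpha>1$ loses at most $(1-\beta)/(\alpha-1)$ times the efficient welfare of her competitors.

We determine exactly how far these two guarantees can be improved together. We consider all auctions that are run separately on each query, may depend on $\beta$, never charge more than the bid, and give an individual guarantee of this form with some finite coefficient at every $\alpha>1$. Total welfare is measured over bid profiles that satisfy the return-on-ad-spend constraints and a no-underbidding condition. The coefficient $(1-\beta)/(\alpha-1)$ cannot be lowered at any $\alpha$. With that coefficient, the best total welfare guarantee is exactly $(1+\beta+\beta^2)/(2+\beta)$, so VCG with reserves is strictly dominated. Any higher total guarantee costs individual bidders, and no auction in the class exceeds $(1+\beta)/2$. For each total guarantee in between, we find the optimal coefficient at every $\alpha$ and give one truthful position auction that attains all of these coefficients at once. The lower bound uses two bidders and two auctions. It covers randomized, non-truthful and non-anonymous auctions that use the advice in any way.

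## 1. Introduction

Many online advertisers delegate their bidding to autobidders, which maximize acquired value subject to a return-on-ad-spend (ROAS) constraint. The constraint applies to a campaign as a whole. An autobidder can therefore earn a margin in auctions with little competition and spend it on slots that other advertisers value more. This lowers total welfare, and it can remove most of the welfare of particular advertisers.

Machine-learned (ML) advice on advertiser values limits both harms. Suppose that the platform has an estimate in $[\beta v,v)$ for each value $v$. Balseiro et al. (2021) showed that VCG with these estimates as reserves guarantees a $1/(2-\beta)$ fraction of the optimal total welfare. Using the estimates also as additive boosts raises the fraction to $(1+\beta)/2$. Deng et al. (2024) introduced guarantees for individual bidders. For VCG with reserves, they showed that a bidder $i$ who bids $\alpha>1$ times her values obtains welfare

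$$W_i\ \ge\ \mathrm{OPT}_i-\frac{1-\beta}{\alpha-1}\,\mathrm{OPT}_{-i},\tag{1}$$

where $\mathrm{OPT}_i$ and $\mathrm{OPT}_{-i}$ are her welfare and her competitors' welfare in the efficient outcome. They describe reserves as achieving the "best of both worlds".

These results leave two gaps. First, the auction with the better total guarantee is not the one with the individual guarantee. As we show in Section 3, boosts destroy the individual guarantee for $\alpha<2-\beta$. Second, the impossibility result that accompanies (1) concerns anonymous truthful auctions in which advice enters only through reserves. We therefore ask:

> *Which pairs of individual and total welfare guarantees can a single auction offer, if it may use ML advice in any way? Must a better total guarantee come at the expense of individual advertisers?*

We answer these questions for auctions that see only the bids and advice of their own query, may depend on $\beta$, and never charge more than the bid. We require a guarantee of the form (1), with some finite coefficient, at every $\alpha>1$. Total welfare is measured over ROAS-feasible profiles that satisfy a no-underbidding condition (Section 2). Our contributions are as follows.

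**The exact frontier.** Section 3 characterizes all attainable pairs of guarantees (Theorem 3.1). There are two thresholds,

$$\rho_0=\frac{1+\beta+\beta^2}{2+\beta}\qquad\text{and}\qquad\rho_1=\frac{1+\beta}{2},\qquad\text{with}\qquad\frac1{2-\beta}<\rho_0<\rho_1 .$$

A total guarantee of up to $\rho_0$ is compatible with (1). Between $\rho_0$ and $\rho_1$ the individual guarantee must weaken, but only on a bounded interval of multipliers around $1/\beta$. Nothing above $\rho_1$ is attainable.

**A truthful auction that attains the frontier.** Section 4 gives a truthful position auction for each point of the frontier (Theorem 4.1). It replaces a bid by its boosted version only when this lowers the bid, and only below a level set by the advice. At $\rho_1$ it matches the total guarantee of reserves with boosts, and its individual coefficient is at most $1+\beta$ times the one in (1).

**Impossibility result: no auction goes beyond the frontier.** Section 5 proves the matching lower bound (Theorem 5.1). It assumes neither truthfulness, anonymity nor determinism. It applies even if total welfare is guaranteed only at pure equilibria.

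**Extending the construction to deterministic auctions.** The auction of Section 4 may randomize when slots differ in quality. Section 6 gives deterministic truthful position auctions that are optimal when the individual coefficient is a constant multiple of the one in (1). One of them satisfies (1) and guarantees $\rho_0$ (Theorem 6.1).

### 1.1. Related Works

**Individual welfare in autobidding.** The closest work is Deng et al. (2024), from which we take the model and the form of the individual guarantee. Their Theorem 5.1 matches (1) for anonymous truthful auctions with reserves, using a number of bidders that tends to infinity. It does not address whether individual and total guarantees conflict. Our instances share one device with theirs and with the standard price-of-anarchy example (Aggarwal et al. 2019): an uncontested auction finances overbidding in a contested one. The new step is to apply the individual guarantee in one market and the total guarantee in another market that the auction cannot distinguish from it.

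**Autobidding and total welfare.** Aggarwal et al. (2019) showed that second-price auctions have price of anarchy 2. Mehta (2022) and Liaw et al. (2022) improved on this for two bidders by randomization. Deng et al. (2021) analyzed boosts, and Balseiro et al. (2021) analyzed reserves and boosts built from inaccurate advice. The bound $(1+\beta)/2$ is the best that we know of in the literature for this advice model. We borrow three tools from these last two papers: boosted bids, the decomposition of a position auction into layers, and the bounding of a weighted sum of welfare and revenue. Deng et al. (2022) and Colini-Baldeschi et al. (2025) study first-price auctions with reserves. Anagnostides et al. (2026) study the hardness of finding good equilibria, including under ML advice. See Aggarwal et al. (2024) for a survey.

**Trade-offs with machine-learned advice.** Optimal trade-offs in mechanism design with predictions usually compare performance under correct and incorrect advice, as in Agrawal et al. (2022). Here the advice always has its stated accuracy, and the trade-off is between two welfare objectives.

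## 2. Preliminaries

Fix an accuracy $\beta\in(0,1)$. There are $N$ bidders and $M$ parallel position auctions. Auction $j$ has $L_j$ slots with click-through rates (CTRs) $\mu_j(1)\ge\dots\ge\mu_j(L_j)\ge0$, and we set $\mu_j(\ell)=0$ for $\ell>L_j$. Bidder $k$ has value $v_{k,j}\ge0$ per click. The platform has advice $r_{k,j}\in[\beta v_{k,j},v_{k,j})$ if $v_{k,j}>0$, and $r_{k,j}=0$ otherwise. We drop the index $j$ when discussing one auction.

### 2.1. Auction formats with ML advice

**Definition 2.1 (Format).** A *format* maps the CTRs, advice and bids $b\in\mathbb R_+^N$ of one auction to a possibly random assignment of slots and to payments. Each bidder receives at most one slot. We write $x_k$ for the expected CTR of bidder $k$ and $p_k$ for her expected payment, and we require $0\le p_k\le b_kx_k$.

A format may depend on $\beta$ and on bidders' identities. It is *truthful* if, for any fixed advice and competing bids, bidding $v$ maximizes $vx_k-p_k$ for every $v\ge0$.

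### 2.2. Autobidders and bid profiles

The welfare and the payment of bidder $k$ are $W_k=\sum_jv_{k,j}x_{k,j}$ and $P_k=\sum_jp_{k,j}$. Her *ROAS constraint* is $P_k\le W_k$, and we call $W_k-P_k$ her *margin*. A bid profile is *feasible* if all ROAS constraints hold. A feasible profile is an *equilibrium* if no bidder can raise her welfare by changing her bids while keeping her own constraint. Bidder $k$ bids *uniformly* with multiplier $\alpha$ if $b_{k,j}=\alpha v_{k,j}$ for all $j$.

### 2.3. Efficient outcomes and the two guarantees

In each auction, rank the bidders by value, with ties broken in any fixed way. The efficient outcome gives slot $t$ to the bidder of rank $t$. Let $\mathrm{OPT}_{k,j}$ be the resulting welfare of bidder $k$ in auction $j$. Put $\mathrm{OPT}_k=\sum_j\mathrm{OPT}_{k,j}$, $\mathrm{OPT}=\sum_k\mathrm{OPT}_k$ and $\mathrm{OPT}_{-i}=\mathrm{OPT}-\mathrm{OPT}_i$.

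**Definition 2.2 (Individual guarantee).** Let $\varphi:(1,\infty)\to(0,\infty)$. A format is *$\varphi$-protective* if the following holds in every instance. Whenever a bidder $i$ bids uniformly with multiplier $\alpha>1$ and her competitors satisfy their ROAS constraints,

$$W_i\ \ge\ \mathrm{OPT}_i-\frac{1-\beta}{\varphi(\alpha)}\,\mathrm{OPT}_{-i}.\tag{2}$$

A larger $\varphi$ is a stronger guarantee, and (1) corresponds to $\varphi(\alpha)=\alpha-1$. The competitors' bids need not be uniform.

**Remark 2.1.** Deng et al. (2024) also impose bidder $i$'s own ROAS constraint. For truthful formats the two definitions are equivalent (Appendix A). For other formats we omit that constraint, since a format could otherwise escape its guarantee by charging bidder $i$ more than her value.

Some restriction on underbidding is needed to bound total welfare, because bidding zero is feasible. Call a profile *regular* if $b_{k,j}\ge v_{k,j}$ whenever $\mathrm{OPT}_{k,j}>0$ and $x_{k,j}<\mu_j(1)$. In words, a bidder who has a slot in the efficient outcome underbids only if she receives the top CTR anyway. All uniform profiles with multipliers at least 1 are regular. In a truthful format, raising a bid to the value never lowers the bidder's welfare or margin.

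**Definition 2.3 (Total guarantee).** A format is *$\rho$-efficient* if $\sum_kW_k\ge\rho\cdot\mathrm{OPT}$ at every regular feasible profile of every instance. It is *$\rho$-efficient in equilibrium* if this holds at every regular equilibrium.

Our constructions satisfy the first notion. Our lower bound applies even to the second.

## 3. The frontier between individual and total welfare

### 3.1. Motivating examples

Each example has two bidders and single-slot auctions with CTR 1, and $\epsilon>0$ is small.

**Reserves alone.** Let the values in auction 1 be $(\epsilon,1)$. In auction 2, bidder 1 is alone, with value $1/(1-\beta)$ and advice $\beta/(1-\beta)$. Under VCG with reserves she earns margin 1 in auction 2. She can spend it on outbidding a truthful bidder 2 in auction 1, so the welfare ratio tends to $1/(2-\beta)$. This loss is avoidable, because the advice reveals that bidder 1 has the lower value in auction 1.

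**Reserves with boosts.** The auction of Balseiro et al. (2021) ranks bidders by $b_k+r_k$. Take one auction with values $(1,1-\epsilon)$ and advice $(\beta,1-2\epsilon)$. Suppose that bidder 1 uses a multiplier $\alpha<2-\beta$. For small $\epsilon$, bidder 2 wins by bidding truthfully. Then $W_1=0$ although $\mathrm{OPT}_{-1}=0$, so this format is not $\varphi$-protective for any $\varphi$.

**Two markets that look alike.** Let $\beta=1/2$, and suppose that a format satisfies (1). Consider an auction with the following advice and two possible value profiles. We ignore terms of order $\epsilon$ here and give the exact argument in Section 5.

| | Advice | Values in market I | Values in market II |
|---|---|---|---|
| Bidder 1 | $1/2$ | $1$ | $1/2+\epsilon$ |
| Bidder 2 | $1-2\epsilon$ | $1-\epsilon$ | $2-4\epsilon$ |

Bidder 1 bids 2. In market I she is the efficient winner and her multiplier is 2. Guarantee (1) then forces the format to charge bidder 2 at least 2 per click for taking the slot. The format must act identically in market II, where bidder 2 is the efficient winner but cannot quite afford this price. So bidder 1 wins in market II, with a deficit of at most $3/2$. An uncontested auction with value 3 and advice $3/2$ covers the deficit. The welfare ratio is $3.5/5=0.7$, which equals $\rho_0$.

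**Key takeaway.** Any protection given to a bidder at the top of her advice interval is also available to a bidder at the bottom of the same interval. It is most damaging against a competitor whose interval barely overlaps hers.

### 3.2. Characterizing the attainable guarantees

For $\rho\in(0,1]$ define

$$\lambda=\frac{1-\rho}{1-\beta},\qquad g_\rho(\alpha)=\frac{\lambda\alpha+(1-\lambda)\beta}{\rho},\qquad
\varphi_\rho(\alpha)=\begin{cases}g_\rho(\alpha)-1&\text{if }g_\rho(\alpha)<\min\{\alpha,1/\beta\},\\ \alpha-1&\text{otherwise.}\end{cases}$$

Always $\varphi_\rho(\alpha)\le\alpha-1$. We will use the identities

$$\lambda\beta+(1-\lambda)=\rho,\qquad g_\rho(1)=\frac{1+\beta-\rho}{\rho}.\tag{3}$$

Thus $g_\rho(1)\ge1$ exactly when $\rho\le\rho_1$, and in that case $\varphi_\rho$ is positive.

**Theorem 3.1 (The frontier).** *Let $\beta\in(0,1)$, $\rho\in(0,1]$ and $\varphi:(1,\infty)\to(0,\infty)$. The following are equivalent.*

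1. *Some format is $\varphi$-protective and $\rho$-efficient in equilibrium.*
2. *Some truthful format is $\varphi$-protective and $\rho$-efficient.*
3. *$\rho\le(1+\beta)/2$, and $\varphi(\alpha)\le\varphi_\rho(\alpha)$ for every $\alpha>1$.*

For each attainable $\rho$ there is therefore a single best individual guarantee. We describe its shape.

- At $\rho_0$ we have $\lambda=\frac{1+\beta}{2+\beta}$ and $g_{\rho_0}(\alpha)=\frac{(1+\beta)\alpha+\beta}{1+\beta+\beta^2}$. This is at least $\alpha$ for $\alpha\le1/\beta$, and at least $1/\beta$ for $\alpha\ge1/\beta$. Hence $\varphi_{\rho_0}(\alpha)=\alpha-1$.
- For $\rho_0<\rho\le\rho_1$, the curve $\varphi_\rho$ lies below $\alpha-1$ exactly when
$$\frac{(1-\lambda)\beta}{\rho-\lambda}<\alpha<1+\frac{(1-\beta^2)(1-\lambda)}{\beta\lambda}.$$
This interval contains $1/\beta$. At its right end the curve jumps back to $\alpha-1$.
- At $\rho_1$ the interval is $(1,\,1+1/\beta-\beta)$, and on it $\varphi_{\rho_1}(\alpha)=(\alpha-1)/(1+\beta)$.

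In Theorem 3.1, statement 2 clearly implies statement 1. Theorem 5.1 shows that 1 implies 3. Theorem 4.1 shows that 3 implies 2, where for $\rho<\rho_0$ we use the format built for $\rho_0$.

The trade-off has a simple form for constant multiples of the coefficient in (1).

**Corollary 3.2 (Constant-factor trade-off).** *A format with $\varphi(\alpha)=(\alpha-1)/\kappa$ exists if and only if $\kappa\ge1$. The best total guarantee of such a format is*

$$\rho(\kappa)=\frac{\kappa+\beta+\beta^2}{\kappa+1+\beta}\quad\text{for }1\le\kappa\le1+\beta,$$

*and $(1+\beta)/2$ for larger $\kappa$. It is attained by a deterministic truthful format.*

The corollary is proved at the end of Section 6. The table evaluates our formulas at three accuracy levels.

| $\beta$ | VCG with reserves | $\rho_0$ | $\rho_1$ | Multipliers with a weaker guarantee at $\rho_1$ |
|---|---|---|---|---|
| 0.25 | 0.571 | 0.583 | 0.625 | $(1,\ 4.75)$ |
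| 0.5 | 0.667 | 0.700 | 0.750 | $(1,\ 2.5)$ |
| 0.75 | 0.800 | 0.841 | 0.875 | $(1,\ 1.583)$ |

As $\beta\to1$, the worst-case welfare losses in the three middle columns are asymptotic to $1-\beta$, $\frac23(1-\beta)$ and $\frac12(1-\beta)$. With accurate advice, about a third of the loss of VCG with reserves can thus be removed without weakening (1).

## 4. Attaining the frontier with a truthful position auction

We view a position auction as a stack of layers. Layer $\ell$ consists of $\ell$ identical units, each with CTR $d_\ell=\mu(\ell)-\mu(\ell+1)$. Call bidder $k$ *active* if $b_k\ge r_k>0$.

A *layered format* selects, for each $\ell\le L$, a set $T_\ell$ of at most $\ell$ active bidders. A selected bidder must remain selected if she raises her bid. For $k\in T_\ell$, let $\tau_{k,\ell}$ be the infimum of the bids with which she is selected, so that $r_k\le\tau_{k,\ell}\le b_k$. The format sets

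$$x_k=\sum_{\ell:\,k\in T_\ell}d_\ell,\qquad p_k=\sum_{\ell:\,k\in T_\ell}d_\ell\,\tau_{k,\ell}.$$

Each layer offers each bidder a price that does not depend on her bid, so the format is truthful.

These expected CTRs can be realized by a lottery over assignments. Any $m$ bidders together receive at most $\sum_\ell d_\ell\min\{\ell,m\}=\mu(1)+\dots+\mu(m)$. For nonnegative vectors, padded with zeros to equal length, this condition implies $x=Q\mu$ for a doubly substochastic matrix $Q$. Every such matrix is a convex combination of partial permutation matrices. Both facts are in Marshall et al. (2011, Section 2.C). If the sets $T_\ell$ are the occupants of the first $\ell$ slots of one assignment, or if all slots are identical, no lottery is needed.

Let $r_{(\ell)}$ and $v_{(\ell)}$ denote the $\ell$-th largest advice and value in the auction, both taken to be 0 if $\ell>N$. Since $\beta v_k\le r_k\le v_k$ for all $k$,

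$$\beta v_{(\ell)}\le r_{(\ell)}\le v_{(\ell)}.\tag{4}$$

**Definition 4.1 (Damped auction).** Fix $\rho\in[\rho_0,\rho_1]$, so that $\lambda\in[1/2,1)$. The *boosted bid* of bidder $k$ is

$$h_k(b)=\frac{\lambda b+(1-\lambda)r_k}{\rho}.$$

In layer $\ell$, let $U=r_{(\ell)}/\beta$. The $\ell-1$ bidders with the highest advice are *leaders*, and the others are *followers*. Their scores are

$$\text{leaders: }\ s_k(b)=\begin{cases}+\infty&\text{if }b>U,\\ b&\text{otherwise,}\end{cases}\qquad
\text{followers: }\ s_k(b)=\begin{cases}h_k(b)&\text{if }h_k(b)<\min\{b,U\},\\ b&\text{otherwise.}\end{cases}$$

The set $T_\ell$ consists of the $\ell$ active bidders with the highest scores, or of all active bidders if there are fewer than $\ell$. All ties are broken by index.

A follower's score is $\min\{b,h_k(b)\}$ until $h_k(b)$ reaches $U$, and it is $b$ from then on. Scores are therefore nondecreasing, and the damped auction is a layered format.

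**Theorem 4.1 (Guarantees of the damped auction).** *For every $\rho\in[\rho_0,\rho_1]$, the damped auction is truthful, $\varphi_\rho$-protective and $\rho$-efficient, for any number of bidders and any CTRs.*

The intuition is as follows. Lowering the score of a large bid makes it expensive for a bidder with low advice to displace an efficient winner. No displaced winner who bids at least her value has a value above $U$. Lowering scores beyond $U$ would therefore add nothing to the total guarantee, and it would weaken the individual one.

### 4.1. Reducing both guarantees to a single layer

Fix an auction and a layer $\ell$ of a layered format, and write $T=T_\ell$ and $\tau_k=\tau_{k,\ell}$. Let $S=S_\ell$ be the set of bidders with positive value and rank at most $\ell$. For a set $B$ of bidders, write $v(B)=\sum_{k\in B}v_k$. Since $\tau_k\ge r_k\ge\beta v_k$, identity (3) gives

$$v_k-\tau_k\le(1-\beta)v_k\quad\text{and}\quad\lambda\tau_k+(1-\lambda)v_k\ge\rho v_k\qquad\text{for all }k\in T.\tag{5}$$

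No set of at most $\ell$ bidders has value greater than $v(S)$. Consequently,

$$v(B)\le v(S\setminus\{i\})\qquad\text{whenever }i\in S,\ i\notin B,\ |B|\le\ell-1.\tag{6}$$

**Lemma 4.2.** *Consider a layered format, a positive function $\varphi$, and $\rho\in[\rho_0,\rho_1]$.*

*(a) The format is $\varphi$-protective if, in every layer in which a bidder $i\in S\setminus T$ bids $\alpha v_i$ with $\alpha>1$,*

$$\sum_{k\in T}(v_k-\tau_k)\le(1-\beta)\,v(S\setminus\{i\})-\varphi(\alpha)v_i.\tag{7}$$

*(b) The format is $\rho$-efficient if, in every layer in which all members of $S\setminus T$ bid at least their values,*

$$\sum_{k\in T}\big(\lambda\tau_k+(1-\lambda)v_k\big)\ge\rho\,v(S).\tag{8}$$

*Proof.* The efficient welfare of bidder $k$ in the auction is $v_k\sum_{\ell:\,k\in S_\ell}d_\ell$.

(a) Let $i$ bid uniformly with multiplier $\alpha$. If $i\notin S$ or $i\in S\cap T$, then $v(T)\le v(S)$ gives $v(T\setminus\{i\})\le v(S\setminus\{i\})$. Using (5) in these cases and (7) in the remaining case, every layer satisfies

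$$\sum_{k\in T\setminus\{i\}}(v_k-\tau_k)+\varphi(\alpha)\,v_i\,\mathbb I\{i\in S\setminus T\}\le(1-\beta)\,v(S\setminus\{i\}).$$

Multiply by $d_\ell$ and sum over all layers and auctions. Since $\mathbb I\{i\in S\setminus T\}\ge\mathbb I\{i\in S\}-\mathbb I\{i\in T\}$, we obtain

$$\sum_{k\ne i}(W_k-P_k)+\varphi(\alpha)(\mathrm{OPT}_i-W_i)\le(1-\beta)\,\mathrm{OPT}_{-i}.$$

The first sum is nonnegative by the competitors' ROAS constraints, and (2) follows.

(b) Take a regular feasible profile and a layer with $d_\ell>0$. A member of $S\setminus T$ has positive efficient welfare in this auction and receives a CTR below $\mu(1)$. She therefore bids at least her value, so (8) applies. Summing (8) with weights $d_\ell$ gives $\lambda\sum_kP_k+(1-\lambda)\sum_kW_k\ge\rho\cdot\mathrm{OPT}$. Finally, $P_k\le W_k$ for every $k$. ∎

### 4.2. Proof for Theorem 4.1

We first bound the prices in a layer from which an efficient winner is excluded.

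**Lemma 4.3.** *In the damped auction, let $i\in S\setminus T$ and $b_i\ge v_i$. Then:*

*(a) $|T|=\ell$ and $\beta U\le v_i\le U$.*

*(b) Every $k\in T$ has $\tau_k\ge v_i$ and $h_k(\tau_k)\ge v_i$.*

*(c) If $b_i=\alpha v_i$ with $\alpha>1$, then every follower $f\in T$ has $\tau_f\ge(1+\varphi_\rho(\alpha))v_i$.*

*Proof.* (a) Bidder $i$ is active and not selected, so $|T|=\ell$. By (4), $v_i\ge v_{(\ell)}\ge r_{(\ell)}=\beta U$. If $i$ is a follower, then $v_i\le r_i/\beta\le U$. At most $\ell-1$ bidders have infinite scores, so all active ones among them are selected. Hence if $i$ is a leader, then $v_i\le b_i\le U$.

For the other two parts, fix $k\in T$. The $\ell$ bidders in $(T\setminus\{k\})\cup\{i\}$ are active and have scores at least $s_i(b_i)$. Therefore

$$s_k(b)\ge s_i(b_i)\quad\text{for every bid }b\text{ with which }k\text{ is selected.}\tag{9}$$

(b) We have $h_i(b_i)\ge g_\rho(1)v_i\ge v_i$, so $s_i(b_i)\ge v_i$. Let $b$ be a bid with which $k$ is selected. By (9), $s_k(b)\ge v_i$.

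If $k$ is a follower, then $b\ge s_k(b)\ge v_i$. Moreover, either $h_k(b)\ge U\ge v_i$, or $s_k(b)=\min\{b,h_k(b)\}$ and again $h_k(b)\ge v_i$.

If $k$ is a leader, then either $b>U\ge v_i$ or $b=s_k(b)\ge v_i$. Also $r_k\ge\beta U\ge\beta v_i$, so $h_k(b)\ge g_\rho(1)v_i\ge v_i$.

Taking the infimum over $b$ proves (b).

(c) A follower's score is at most her bid. By (9), it suffices to show that $s_i(\alpha v_i)\ge(1+\varphi_\rho(\alpha))v_i$. This is clear if $s_i(\alpha v_i)\ge\alpha v_i$. Otherwise $i$ is a follower, and by (a),

$$g_\rho(\alpha)v_i\ \le\ h_i(\alpha v_i)=s_i(\alpha v_i)\ <\ \min\{\alpha v_i,U\}\ \le\ \min\{\alpha,1/\beta\}\,v_i.$$

Comparing the two ends shows that $1+\varphi_\rho(\alpha)=g_\rho(\alpha)$. The first inequality is then the claim. ∎

*Proof of Theorem 4.1.* We verify the two conditions of Lemma 4.2.

**Total welfare.** If $S\setminus T$ is nonempty, then $|T|=\ell\ge|S|$. We can thus assign a distinct $k\in T\setminus S$ to each $i\in S\setminus T$. For such a pair, Lemma 4.3(b) gives

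$$\lambda\tau_k+(1-\lambda)v_k\ge\rho\,h_k(\tau_k)\ge\rho v_i.$$

Members of $S\cap T$ are covered by (5), and any remaining terms are nonnegative. This proves (8).

**Individual welfare.** Let $i\in S\setminus T$ bid $\alpha v_i$. Since $|T|=\ell$ and there are at most $\ell-1$ leaders, $T$ contains a follower $f$. By Lemma 4.3(c),

$$v_f-\tau_f\le(v_f-v_i)-\varphi_\rho(\alpha)v_i.\tag{10}$$

Suppose first that $f\notin S$. Then $v_f\le v_i$, so $f$ contributes at most $-\varphi_\rho(\alpha)v_i$ to the left side of (7). By (5) and (6), the other members of $T$ contribute at most $(1-\beta)v(S\setminus\{i\})$ in total.

Suppose now that $f\in S$. There is some $k\in T\setminus S$, and Lemma 4.3(b) gives $v_k\le v_i\le\tau_k$. So $k$ contributes at most 0. Since $f$ is a follower, $\beta v_f\le r_f\le\beta U\le v_i$. Then (10) gives $v_f-\tau_f\le(1-\beta)v_f-\varphi_\rho(\alpha)v_i$. Applying (5) to the remaining members, the left side of (7) is at most $(1-\beta)v(T\setminus\{k\})-\varphi_\rho(\alpha)v_i$. Now (6) gives (7). ∎

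## 5. Impossibility result: no auction goes beyond the frontier

**Theorem 5.1.** *Let $\varphi:(1,\infty)\to(0,\infty)$ and $\rho\in(0,1]$. Suppose that a format is $\varphi$-protective on instances with two bidders and at most two single-slot auctions with CTR 1. Then $\varphi(\alpha)\le\alpha-1$ for every $\alpha>1$. If the format is also $\rho$-efficient in equilibrium on these instances, then*

$$\min\{1+\varphi(\alpha),\,1/\beta\}\le g_\rho(\alpha)\qquad\text{for every }\alpha>1.\tag{11}$$

*In that case $\rho\le(1+\beta)/2$ and $\varphi\le\varphi_\rho$.*

The proof relies on the fact that the outcome of an auction depends on its bids and advice, but not on the values. We first show that a protective format must leave a margin to a bidder who faces no competition.

**Lemma 5.2.** *Suppose that bidder $k$ has advice $r>0$ and bids $b>r$, while the other bidder has advice 0 and bids 0. Then $x_k=1$.*

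*Proof.* Consider the instance consisting of this auction alone, with a value $v_k\in(r,\min\{b,r/\beta\})$. Bidder $k$ has multiplier $b/v_k>1$. Her competitor pays nothing, and $\mathrm{OPT}_{-k}=0$. So (2) gives $v_kx_k\ge v_k$. ∎

Fix $\epsilon\in(0,1-\beta)$. In a *private auction of size $H$* for bidder $k$, she has value $H$ and advice $\beta H$, and she bids $(\beta+\epsilon)H$. The other bidder has value 0 and bids 0. By Lemma 5.2, bidder $k$ obtains welfare $H$ and a margin of at least $(1-\beta-\epsilon)H$.

The next lemma turns the individual guarantee into a lower bound on the price of displacing a bidder.

**Lemma 5.3.** *Consider an auction with advice $r_1,r_2\in[\beta,1)$ in which bidder 1 bids $\alpha>1$. For every bid of bidder 2,*

$$\varphi(\alpha)(1-x_1)\le\max\{p_2-x_2,\,0\}.$$

*The same holds with the bidders exchanged.*

*Proof.* Take values $v_1=1$ and $v_2=w\in(r_2,1)$, which are consistent with the advice. Add a private auction for bidder 2 of size

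$$H=\frac{\max\{p_2-wx_2,\,0\}}{1-\beta-\epsilon},$$

omitting it if $H=0$. Bidder 2 then satisfies her ROAS constraint. Bidder 1 bids uniformly with multiplier $\alpha$, and we have $W_1=x_1$, $\mathrm{OPT}_1=1$ and $\mathrm{OPT}_{-1}=H$. Hence (2) gives $\varphi(\alpha)(1-x_1)\le(1-\beta)H$. The quantities $x_1,x_2,p_2$ do not depend on $w$ or $\epsilon$. Let $w\to1$ and $\epsilon\to0$. ∎

*Proof of Theorem 5.1.* Fix $\alpha>1$.

**Step 1: the bound $\varphi(\alpha)\le\alpha-1$.** Let both bidders have advice $\beta$ and bid $\alpha$. Since $x_1+x_2\le1$, one of them, say bidder 1, has $x_1<1$. Lemma 5.3 and $p_2\le\alpha x_2$ give

$$\varphi(\alpha)(1-x_1)\le(\alpha-1)x_2\le(\alpha-1)(1-x_1).$$

Divide by $1-x_1$.

**Step 2: an inefficient equilibrium.** Choose $z\in(\beta,1)$ and $y$ with $1<y<\min\{1+\varphi(\alpha),1/\beta\}$. Put $H=(\alpha-z)/(1-\beta-\epsilon)$. Consider the following instance and profile, in which auction 2 is a private auction for bidder 1.

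| | Auction 1: value, advice, bid | Auction 2: value, advice, bid |
|---|---|---|
| Bidder 1 | $z,\quad\beta,\quad\alpha$ | $H,\quad\beta H,\quad(\beta+\epsilon)H$ |
| Bidder 2 | $y,\quad\beta y,\quad y$ | $0,\quad0,\quad0$ |

Both advice values in auction 1 lie in $[\beta,1)$, so Lemma 5.3 applies to that auction. For any bid of bidder 2 that results in $p_2\le yx_2$ there, we get

$$\varphi(\alpha)(1-x_1)\le(y-1)x_2\le(y-1)(1-x_1).$$

Since $y-1<\varphi(\alpha)$, every such bid results in $x_1=1$ and $x_2=0$.

The bid $y$ is one such bid. So bidder 1 wins auction 1 with certainty and pays at most $\alpha$ for it. Her total margin is at least $z-\alpha+(1-\beta-\epsilon)H=0$, and bidder 2 pays nothing. The profile is therefore feasible. It is regular, because the only bid below value wins with certainty.

The profile is also an equilibrium. Bidder 1 already wins everything. Bidder 2 has no value in auction 2, so any deviation that keeps her ROAS constraint has $p_2\le yx_2$ in auction 1. We have just shown that such a deviation gives her nothing.

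**Step 3: the welfare bound.** This equilibrium has total welfare $H+z$, while $\mathrm{OPT}=H+y$. Hence $\rho y\le z+(1-\rho)H$. Let $\epsilon\to0$, $z\to\beta$ and $y\to\min\{1+\varphi(\alpha),1/\beta\}$. We obtain

$$\rho\cdot\min\{1+\varphi(\alpha),1/\beta\}\le\beta+\lambda(\alpha-\beta)=\rho\,g_\rho(\alpha),$$

which is (11).

The left side of (11) exceeds 1. Letting $\alpha\to1$ gives $g_\rho(1)\ge1$, and so $\rho\le(1+\beta)/2$ by (3). If $g_\rho(\alpha)<1/\beta$, then (11) gives $\varphi(\alpha)\le g_\rho(\alpha)-1$. Together with Step 1, this proves $\varphi\le\varphi_\rho$. ∎

**Remark 5.1 (Uniform bidding).** For a truthful format, the equilibrium in Step 2 can be made uniform. All bids that win a private auction with certainty carry the same payment. Bidder 1 can therefore use multiplier $\alpha/z$ in both auctions, while bidder 2 uses multiplier 1. For non-truthful formats the theorem needs non-uniform bids, since first-price auctions are efficient when only uniform bidding is allowed (Deng et al. 2021).

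**Remark 5.2 (Scope).** Lemma 5.2 uses the individual guarantee at multipliers arbitrarily close to 1. The theorem does not bound the total welfare of formats that give up this guarantee. It also does not cover mechanisms that pool information across auctions, or individual guarantees of a form other than (2).

## 6. Extensions: deterministic position auctions

The sets selected by the damped auction need not be nested across layers, which is why it may require a lottery. We now avoid randomization by restricting which bidders may occupy each slot.

**Definition 6.1 (Screened auction).** Fix $\kappa\in[1,1+\beta]$ and let $u_k=r_k/\beta$. Bidder $k$ has score

$$\sigma_k(b)=\min\{b,\ u_k+(b-u_k)/\kappa\},$$

and she is *eligible* for slot $t$ if $u_k\ge r_{(t)}$. For $t=1,\dots,L$ in order, slot $t$ goes to the highest-scoring bidder who is active, eligible and still unassigned. Ties are broken by index, and the slot stays empty if there is no such bidder. Let $T_\ell$ be the set of occupants of slots $1,\dots,\ell$, and charge the payments of the resulting layered format.

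If a bidder raises her bid, the process is unchanged until she is assigned, and she is assigned no later than before. So this is indeed a layered format. For $\kappa=1$ the score is the bid itself. The allocation rule then differs from that of VCG with reserves in one respect: slot $t$ is closed to bidders whose advice is below $\beta r_{(t)}$.

**Theorem 6.1.** *For every $\kappa\in[1,1+\beta]$, the screened auction is deterministic, truthful and $\rho(\kappa)$-efficient, and it is $\varphi$-protective with $\varphi(\alpha)=(\alpha-1)/\kappa$.*

A bidder who is eligible for a slot is eligible for all later slots. By (4), the bidder of rank $t$ is eligible for slot $t$.

Fix a layer $\ell$ and an active bidder $i\in S\setminus T$. Define her *displacement path* $i_0,i_1,\dots$ as follows. Start with $i_0=i$. If $i_m\in S$ has rank $t$, let $i_{m+1}$ be the occupant of slot $t$. Stop on reaching a bidder outside $S$. The next lemma is an alternating-path argument of the kind familiar from matroid basis exchange.

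**Lemma 6.2.** *The displacement path is well defined and ends in $T\setminus S$. Paths from different bidders are disjoint. Every $k\ne i$ on the path of $i$ lies in $T$ and satisfies $\sigma_k(\tau_k)\ge\sigma_i(b_i)$.*

*Proof.* For $t\le\ell+1$, let $B_t$ consist of $i$ and the occupants of slots $t,\dots,\ell$. Let $a\ge1$ be the smallest index such that, for every $t\in[a,\ell]$, some member of $B_{t+1}$ is eligible for slot $t$. Since $i$ is eligible for slot $\ell$, we have $a\le\ell$. Put $B=B_a$.

Members of $B_{t+1}$ are active and unassigned when slot $t$ is filled. By downward induction on $t$, each slot in $[a,\ell]$ is therefore occupied by a bidder with score at least $\sigma_i(b_i)$. By the minimality of $a$, no member of $B$ is eligible for a slot before $a$. So every member of $B\cap S$ has rank in $[a,\ell]$, and the path is well defined and stays in $B$.

The successor map is injective, and its image lies in $T$. Paths start outside $T$, so they neither repeat a bidder nor meet each other. Each path thus ends in $T\setminus S$.

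For $t\in[a,\ell]$, at least $t-a+2$ members of $B$ are eligible for slot $t$: the occupants of slots $a,\dots,t$ and one member of $B_{t+1}$. Suppose that $k\in B\setminus\{i\}$ changes her bid so that her score falls below $\sigma_i(b_i)$. Eligibility does not depend on bids, so members of $B$ still receive no slot before $a$. When slot $t\in[a,\ell]$ is filled, at most $t-a$ of them have been assigned. Some eligible member of $B$ other than $k$ therefore remains, and she outscores $k$. Hence $k$ is not selected in layer $\ell$. Since $\sigma_k$ is continuous, $\sigma_k(\tau_k)\ge\sigma_i(b_i)$. ∎

*Proof of Theorem 6.1.* We again apply Lemma 4.2. Since $u_i\ge v_i$ and $\kappa\ge1$,

$$\sigma_i(\alpha v_i)\ge v_i+(\alpha-1)v_i/\kappa\qquad\text{for all }\alpha\ge1.\tag{12}$$

**Individual welfare.** Let $i\in S\setminus T$ bid $\alpha v_i$, and let $k$ be the end of her path. Then $v_k\le v_i$ and $\tau_k\ge\sigma_k(\tau_k)\ge\sigma_i(\alpha v_i)$. By (12), $v_k-\tau_k\le-(\alpha-1)v_i/\kappa$. Applying (5) and (6) to $T\setminus\{k\}$ gives (7).

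**Total welfare.** Let $\rho=\rho(\kappa)\in[\rho_0,\rho_1]$. Then $\lambda=(1+\beta)/(1+\beta+\kappa)$, so $\lambda\kappa=(1+\beta)(1-\lambda)$. We claim that for $k\in T$ and $y>0$,

$$\sigma_k(\tau_k)\ge y\ \text{ and }\ u_k\ge\beta y\quad\Longrightarrow\quad\lambda\tau_k+(1-\lambda)v_k\ge\rho y.\tag{13}$$

If $y\le u_k$, then $\tau_k\ge y$ and $v_k\ge\beta u_k\ge\beta y$, and (13) follows from $g_\rho(1)\ge1$. If $u_k\le y\le u_k/\beta$, then $\tau_k\ge u_k+\kappa(y-u_k)$, and it suffices to show that

$$\lambda\big(u_k+\kappa(y-u_k)\big)+(1-\lambda)\beta u_k\ge\rho y.$$

Both sides are affine in $y$. At $y=u_k$ the inequality is $g_\rho(1)\ge1$. At $y=u_k/\beta$ it is an equality, because

$$\lambda\beta+\lambda\kappa(1-\beta)+(1-\lambda)\beta^2=\lambda\beta+(1-\lambda)=\rho.$$

This proves (13).

Now suppose that all members of $S\setminus T$ bid at least their values, and consider their paths. Call a bidder on a path a *record* if her rank is larger than the ranks of all earlier bidders on that path. The first and last bidders of each path are records. Match each record other than the last to the next record on her path. Every other member of $S$ lies in $T$, and we match her to herself. This is an injection from $S$ into $T$.

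Self-matched bidders are covered by (5). Consider a record with value $y$ on the path of $i$, matched to the next record $k$. By Lemma 6.2 and (12),

$$\sigma_k(\tau_k)\ge\sigma_i(b_i)\ge v_i\ge y.$$

Bidder $k$ occupies slot $t$, where $t$ is the rank of her predecessor on the path. This rank is at most that of the earlier record, so $v_{(t)}\ge y$. Eligibility and (4) give $u_k\ge r_{(t)}\ge\beta y$. Thus (13) applies to the pair. Summing over the matching gives (8). ∎

*Proof of Corollary 3.2.* Theorem 6.1 attains the stated guarantees, where for $\kappa>1+\beta$ we use the auction built for $1+\beta$. Theorem 5.1 gives $\kappa\ge1$ and $\rho\le(1+\beta)/2$. Finally, apply (11) at $\alpha=1+\kappa(1-\beta)/\beta$, where $1+\varphi(\alpha)=1/\beta$. This gives $\rho/\beta\le\beta+(1-\rho)(1+\kappa/\beta)$, which rearranges to $\rho\le\rho(\kappa)$. ∎

## Appendix A. Additional materials for Section 2

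**Proposition A.1.** *Let $\varphi$ be positive. Suppose that a truthful format satisfies (2) at all profiles in which bidder $i$ bids uniformly with $\alpha>1$ and every bidder, including $i$, satisfies her ROAS constraint. Then the format is $\varphi$-protective.*

*Proof.* Consider a single-slot auction with CTR 1 in which bidder $i$ has advice $r>0$, and all other bidders have advice 0 and bid 0. Let $x(b)$ and $p(b)$ be her allocation and payment when she bids $b$. By Myerson (1981) and $p(0)=0$, the function $x$ is nondecreasing and $p(b)=bx(b)-\int_0^bx(t)\,dt$.

Let $b\in(r,r/\beta]$, and take the instance consisting of this auction alone with a value $v_i\in(r,b)$. If $x(b)=0$, the profile is feasible and violates (2). So $x$ is positive on $(r,r/\beta]$, and therefore $p(b)<bx(b)$. The profile is then feasible when $v_i$ is close enough to $b$, and (2) forces $x(b)=1$. It follows that $x(b)=1$ and $p(b)\le r$ for all $b>r$.

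Now take any instance and any profile in which $i$ bids uniformly with $\alpha>1$ and her competitors satisfy their constraints. Add an auction of the above kind, in which she has value $H$, advice $\beta H$ and bid $\alpha H$. This raises her margin by at least $(1-\beta)H$, so the profile is feasible for large $H$. It adds $H$ to both $W_i$ and $\mathrm{OPT}_i$, and it leaves $\mathrm{OPT}_{-i}$ unchanged. Inequality (2) for the enlarged instance is therefore inequality (2) for the original one. ∎
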